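\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[margin=1.0in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dH}{\mathrm{d}_H}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\rm\bf(\roman*)},itemsep=1pt,topsep=3pt}
\allowdisplaybreaks

\begin{document}

\title{The oracle complexity of nonsmooth convex vector optimization on variable ordered spaces}
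\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Descent methods for variable order problems are analyzed under the hypothesis that all ordering cones lie in one pointed cone, which the method need not know. In this paper, the cost of not knowing this cone is studied for Lipschitz $K$--convex problems on compact convex sets. An oracle call returns the value, a subgradient and the ordering cone at one feasible point, and the number of variables is unrestricted. For a constant order, $O(\eps^{-2})$ calls give an $\eps$--weakly efficient point. For a variable order, a projected subgradient method is shown to need $O(\eps^{-3})$ calls, and no deterministic or randomized method has a better order when there are at least $1/\eps$ objectives. For $2\le m\le\eps^{-\alpha}$ objectives, with $\alpha<1$ fixed, the optimal number of calls is $\Theta(m\eps^{-2}\log(1/\eps))$. The lower bounds hold even if all objectives but one are linear and the order is Lipschitz with an absolute constant. We also quantify the effect of the aperture of the common cone. Finally, orders defined on the image of the objective function are treated.
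\end{abstract}

\section{Introduction}

In a vector optimization problem with a variable order, each feasible point $x$ carries its own cone $K(x)$, which says what counts as an improvement on $F(x)$. Such models describe a decision maker whose acceptable trade-offs change with the current decision; see \cite{Eich} for the theory and its applications. The available algorithms include a steepest descent method \cite{BB14}, a Newton-like method \cite{BBP}, and subgradient schemes for systems of variable inequalities \cite{BBL}.

Bello-Cruz and Bouza Allende \cite{BB} introduced an inexact projected gradient method for smooth constrained problems of this type. Their analysis assumes that the normalized generators of the dual cones are Lipschitz in $x$, and that a single pointed cone $\mathcal K$ contains every $K(x)$. If $\mathcal K$ were known, one could simply minimize a weighted sum with weights in the dual of $\mathcal K$. The merit of their method is that it only looks at the cones of the points it visits. Their results are asymptotic, and in their final remarks they propose to carry the projected subgradient method of \cite{B13} over to nonsmooth $K$--convex objectives. We ask how fast any such extension can be.

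For a scalar convex function with Lipschitz constant one, on a set of diameter one, the dimension-free complexity is $\Theta(\eps^{-2})$ \cite{NY}. A constant cone does not raise it, because any one weighted sum will do. In the same spirit, the lower bounds of Sampaio \cite{Sam} for smooth multiobjective problems are lifted from scalar instances. On the other hand, learning a hidden weight vector from observed improvements is the subject of contextual recommendation \cite{GGK}, where cutting planes are used and the set of alternatives is known at no cost. A variable order problem involves both tasks. We know of no earlier lower bound for it beyond the scalar one.

In this work, we show that the costs of the two tasks multiply. Consider $K$--convex problems with $m\ge2$ objectives and any number of variables, normalized as above. Suppose that the unknown cone $\mathcal K$ lies in $\{u:\ip{\bar w}{u}\ge\theta\|u\|\}$ for an unknown unit vector $\bar w$. The case $\theta=0$ is the hypothesis of \cite{BB}. Let $\mathcal T$ be the number of oracle calls needed to find an $\eps$--weakly efficient point, and put $\delta:=\max\{\eps,\theta^2\}$. For $\eps$ and $\theta$ below an absolute constant, we prove that
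\begin{equation}\label{main}
\mathcal T=\Omega\Big(\frac1{\eps^{2}}\min\Big\{m\log\Big(2+\frac1{m\delta}\Big),\frac1\delta\Big\}\Big)
\qquad\text{and}\qquad
\mathcal T=O\Big(\frac1{\eps^{2}}\min\Big\{m\log\frac2{\delta},\frac1\delta\Big\}\Big).
\end{equation}
For $\theta=0$ this gives $\Theta(\eps^{-3})$ if $m\ge1/\eps$, and $\Theta(\eps^{-2}\log(1/\eps))$ already for $m=2$. The lower bound is the main result. It applies to all randomized methods. The hard problems satisfy every hypothesis that the convergence theorems of \cite{BB} place on the data. In particular they are smooth, but with a very large Lipschitz constant of the Jacobian.

The product in \eqref{main} is not automatic. One function $F$ must serve all weights, each call gives a subgradient of every component, and by convexity the solutions found for earlier weights can be averaged. We overcome this by letting the hard instance of \cite{NY} vary with the weight according to a compactly supported kernel. The resulting function is convex, yet weights at distance of order $\sqrt\eps$ lead to unrelated scalar problems. We then build a Lipschitz order that discloses a cut on the weights only when one of these problems has nearly been solved. Hiding directions by randomness in high dimension is a known technique; see \cite{NY,WS}. Hard instances placed on separate fibers were used in \cite{BJKM} to obtain a product lower bound in mixed-integer optimization.

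The plan of the paper is the following. Section~2 fixes the problem class and the oracle. Section~3 presents the projected subgradient method and the upper bounds. The hard problems are built in Section~4, and the lower bound is proved in Section~5. Section~6 deals with orders defined on the image of $F$, and Section~7 lists what remains open.

\section{Preliminaries}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean inner product and norm; matrices carry the operator norm. The symbol $\BB(x,t)$ stands for a closed ball, $P_S$ for the projection onto a closed convex set $S$, $\dH$ for the Hausdorff distance, and $t_+:=\max\{t,0\}$. The constants implied by $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

Let $C\subset\RR^n$ be nonempty, compact and convex, and let $F\colon\RR^n\to\RR^m$. For $x\in C$, let $K(x)\subset\RR^m$ be a closed, convex and pointed cone with nonempty interior. Its dual cone is $K^*(x)$, and $G(x)$ is the set of unit vectors of $K^*(x)$. We study the problem
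\begin{equation}\label{P}
K-\min F(x),\quad x\in C.
\end{equation}
A point $x\in C$ is \emph{weakly efficient} if $F(x)-F(x')\notin{\rm int}(K(x))$ for all $x'\in C$. We measure accuracy by
\[
r(x):=\max_{x'\in C}\ \min_{w\in G(x)}\ip{w}{F(x)-F(x')}\ \ge 0,
\]
the variable order form of a standard merit function of multiobjective optimization \cite{TFY}. We call $x$ \emph{$\eps$--weakly efficient} if $r(x)\le\eps$. This means that no $x'\in C$ satisfies $\BB(F(x)-F(x'),\eps)\subset{\rm int}(K(x))$. For $\eps=0$ it is weak efficiency.

As in \cite{BBL}, a matrix $U\in\RR^{m\times n}$ is a \emph{subgradient} of $F$ at $x\in C$ if
\begin{equation}\label{subgrad}
F(x')-F(x)-U(x'-x)\in K(x)\quad\text{for all }x'\in\RR^n .
\end{equation}
If subgradients exist throughout $C$, then $F$ is $K$--convex on $C$ in the sense of \cite{BB14,BB}. Indeed, averaging \eqref{subgrad} at $x=\lambda x'+(1-\lambda)x''$ gives $\lambda F(x')+(1-\lambda)F(x'')-F(x)\in K(x)$. If $F$ is differentiable at $x$, the Jacobian $J_F(x)$ is the only possible subgradient, because $K(x)$ is closed and pointed.

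\begin{definition}\label{class}
Let $\theta\in[0,1)$. Problem \eqref{P} belongs to the class $\mathcal P(m,\theta)$ if:
\begin{enumerate}[label={\rm\bf(\alph*)}]
\item ${\rm diam}(C)\le1$, $F$ is $1$--Lipschitz on $C$, and $F$ has a subgradient $U(x)$ with $\|U(x)\|\le1$ at each $x\in C$.
\item $\bigcup_{x\in C}K(x)\subseteq\mathcal K$ for a closed, convex and pointed cone $\mathcal K$, and some unit vector $\bar w$ satisfies $\ip{\bar w}{u}\ge\theta\|u\|$ for all $u\in\mathcal K$.
\end{enumerate}
\end{definition}

For $\theta=0$ the vector $\bar w$ always exists, so (b) reduces to hypothesis (a) of Theorem~4.3 in \cite{BB}. In all cases $\bar w\in G(x)$ for every $x\in C$. A problem with diameter $D$, and with Lipschitz constant and subgradients bounded by $M$, is brought to the form (a) by scaling, which divides $r$ by $MD$.

A \emph{method} knows $m$, $\theta$, $\eps$ and $C$. An \emph{oracle call} at $x\in C$ returns $F(x)$, $U(x)$ and the whole cone $K(x)$. Each query, and the output, is a point of $C$ that depends measurably on the earlier answers and on a random seed. All other computations are free. The method of \cite{BB}, started at a feasible point, is of this kind if the trial points of its line-search are counted as calls.

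\begin{definition}
$\mathcal T(m,\theta,\eps)$ is the least $T$ such that, for every $n$ and $C$, some method with at most $T$ calls returns an $\eps$--weakly efficient point with probability at least $1/2$ on each problem of $\mathcal P(m,\theta)$ with feasible set $C$.
\end{definition}

We will use two classical facts.

\begin{fact}[Gr\"unbaum \cite{Gr}]\label{grun}
A halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
\end{fact}

\begin{fact}\label{gauss}
Let $V$ be a matrix with $n_0$ rows and independent $\mathcal N(0,1/n_0)$ entries.
\begin{enumerate}
\item For unit vectors $b,b'$ and $t\in(0,1)$, we have $\PP\big(|\ip{Vb}{Vb'}-\ip b{b'}|>t\big)\le4\exp(-n_0t^2/8)$.
\item Suppose that finitely many linear functionals of $V$ are observed in turn, each chosen as a measurable function of the earlier observations. Given the observations, the component of $V$ orthogonal to these functionals, in the Frobenius product, is a centered Gaussian with variance $1/n_0$ in every direction of that orthogonal complement.
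\end{enumerate}
\end{fact}
\begin{proof}
For (i), apply the $\chi^2$ tail bound \cite[Example 2.11]{Wa} to $\|V(b\pm b')\|^2$ and polarize. Item (ii) follows by induction from the independence of orthogonal components of $V$.
\end{proof}

\section{The Projected Subgradient Method}

In this section problem \eqref{P} belongs to $\mathcal P(m,\theta)$, $\eps\in(0,1]$ and $T_0:=\lceil4/\eps^2\rceil$. All the methods use steps of the form
\begin{equation}\label{step}
x^{k+1}:=P_C\Big(x^k-\frac\eps2\,U(x^k)^Tw^k\Big),\qquad w^k\in G(x^k).
\end{equation}
The usual subgradient estimate remains valid when the weight changes at every step.

\begin{lemma}\label{regret}
For any $T_0$ consecutive steps \eqref{step} and any $x'\in C$, the mean of $\ip{w^k}{F(x^k)-F(x')}$ over these steps is at most $\eps/2$.
\end{lemma}
\begin{proof}
By \eqref{subgrad} and the nonexpansiveness of $P_C$,
\[
\eps\ip{w^k}{F(x^k)-F(x')}\le\eps\ip{U(x^k)^Tw^k}{x^k-x'}\le\|x^k-x'\|^2-\|x^{k+1}-x'\|^2+\eps^2/4 .
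\]
Summing, the mean is at most $1/(\eps T_0)+\eps/4\le\eps/2$.
\end{proof}

If $K$ is constant, or if $\mathcal K$ is known, one can keep $w^k$ fixed, and $T_0$ calls suffice. Otherwise we compare each iterate with a reference point $\hat x^k$, using only the weights that both points accept. Such improvement functions, with serious and null steps, are familiar from bundle methods for a fixed order \cite{Ki}.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
\noindent{\bf P}rojected {\bf S}ubgradient Method ({\bf PS Method}).

\medskip
\noindent{\bf Initialization:} Choose $x^0\in C$ and put $\hat x^0:=x^0$.

\medskip
\noindent{\bf Iterative step:} Find a maximizer $w^k$ of $\ip{w}{F(x^k)-F(\hat x^k)}$ over $w\in G(x^k)\cap G(\hat x^k)$, and compute $x^{k+1}$ by \eqref{step}. If the maximum is less than $-\eps/2$, put $\hat x^{k+1}:=x^k$ (serious step). Otherwise put $\hat x^{k+1}:=\hat x^k$ (null step). After $T_0$ consecutive null steps, stop and return $\hat x^k$.
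\end{minipage}}\end{center}

\begin{theorem}\label{PS}
{\bf PS Method} is well defined and returns an $\eps$--weakly efficient point after at most $15\eps^{-3}$ calls.
\end{theorem}
\begin{proof}
The compact set $G(x^k)\cap G(\hat x^k)$ contains $\bar w$. Hence $w^k$ exists, and a serious step lowers $\ip{\bar w}{F(\hat x^k)}$ by more than $\eps/2$. Since $\ip{\bar w}{F(\cdot)}$ varies by at most one on $C$, there are at most $2/\eps$ serious steps. So the method stops within $(2/\eps+1)T_0\le15\eps^{-3}$ steps.

Let $\hat x$ be the output and let $x'\in C$. By Lemma~\ref{regret}, one of the last $T_0$ steps has $\ip{w^k}{F(x^k)-F(x')}\le\eps/2$. This step is null, so $\ip{w^k}{F(\hat x)-F(x^k)}\le\eps/2$. Adding the two inequalities and using $w^k\in G(\hat x)$, we obtain $r(\hat x)\le\eps$.
\end{proof}

When $m$ is small or $\theta$ is large, it is cheaper to search for a weight. For this we use the perceptron \cite{No} and the center of gravity method.

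\begin{proposition}\label{cuts}
Let $\delta:=\max\{\eps,\theta^2\}$. An $\eps$--weakly efficient point can be found deterministically with
\begin{enumerate}
\item $O(\theta^{-2}\eps^{-2})$ calls, if $\theta>0$;
\item $O(m\eps^{-2}\log(2/\delta))$ calls.
\end{enumerate}
\end{proposition}
\begin{proof}
Given $w\ne0$ and $0\le\tau\le\eps\|w\|/8$, a \emph{run} consists of at most $T_0$ steps \eqref{step} from a fixed $x^0\in C$. If $\dist(w,K^*(x^k))\le\tau$, take $w^k\in G(x^k)$ within $\eps/4$ of $w/\|w\|$, by normalizing $P_{K^*(x^k)}(w)$. Otherwise the run is interrupted. In that case the unit vector $u$ along $P_{K^*(x^k)}(w)-w$ lies in $K(x^k)$, and
\begin{equation}\label{cut}
\ip wu<-\tau,\qquad \ip{\bar w}u\ge\theta .
\end{equation}
If the run is completed, let $x^k$ minimize $\ip w{F(\cdot)}$ among its $T_0$ query points. Lemma~\ref{regret} gives $\ip{w/\|w\|}{F(x^k)-F(x')}\le3\eps/4$ for all $x'\in C$. Hence $\ip{w^k}{F(x^k)-F(x')}\le\eps$, and $r(x^k)\le\eps$. It remains to count interruptions.

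\noindent{\bf (i):} Take $\tau=0$. Start with a unit vector $w\in K(x^0)$, and replace $w$ by $w+u$ after each interruption. By \eqref{cut}, the weight of the $s$th run satisfies $s\theta\le\ip{\bar w}w\le\|w\|\le\sqrt s$. Thus $s\le\theta^{-2}$.

\noindent{\bf (ii):} If no unit vector $v$ satisfies $\ip wv\ge\eps$ for all $w\in G(x^0)$, then $r(x^0)\le\eps$. Otherwise fix such a $v$, and put $\tau:=\eps^2/8$ and $S:=\{w'\in\BB(0,3):\ip{w'}v\ge\eps\}$. Each run uses the centroid $w$ of $S$, which has $\|w\|\ge\eps$. After an interruption, intersect $S$ with $\{w':\ip{w'-w}u\ge0\}$. At least half of $\BB(\bar w,\theta+\tau)$ lies in the initial $S$, and by \eqref{cut} no point of this ball is ever removed. After $s$ interruptions, Fact~\ref{grun} gives $(\theta+\tau)^m/2\le(1-1/e)^s3^m$. Since $\theta+\tau\ge\delta^2/8$, we get $s=O(m\log(2/\delta))$.
\end{proof}

\section{A Family of Hard Problems}

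Fix positive integers $d$, $p$ and $J$ with
\begin{equation}\label{param}
72\cdot9^p\,d\le\sqrt J .
\end{equation}
There will be $N:=dp$ hidden bits, and each will cost about $J$ calls. Put
\[
T:=\lfloor NJ/16\rfloor,\qquad\Delta:=J^{-1/2},\qquad\ell:=\sqrt{2\Delta},\qquad\rho:=3^{-p}d^{-1/2},\qquad\eta:=1/200 .
\]
Then $6\ell\le\rho\le1/3$ by \eqref{param}, and $(\ell/20)^2=\eta\Delta$. Let $Y:=\BB(0,2)\subset\RR^d$. Choose $\Gamma\subset Y$ with $|\Gamma|\le(1+80/\ell)^d$ such that each point of $Y$ is within $\ell/20$ of $\Gamma$. Let $I:=\{1,\dots,J\}\times\Gamma$, so that $\log|I|=O(d\log J)$. The feasible set is
\[
C:=\{x=(y,z)\in\RR^d\times\RR^{n_0}:\ y\in Y,\ \|z\|\le1\},\qquad n_0:=\lceil\Lambda J^3\log J\rceil,
\]
where $\Lambda$ is a large absolute constant.

We first construct the objective function. It is based on the following kernel.

\begin{lemma}\label{kernel}
There is a positive semidefinite kernel $\kappa\colon\RR^d\times\RR^d\to[0,1]$ such that
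\[
1-\frac{\|c-c'\|^2}{\ell^2}\le\kappa(c,c')\le\exp\Big(-\frac{\|c-c'\|^2}{2\ell^2}\Big),
\]
and $\kappa(c,c')=0$ whenever $\|c-c'\|_\infty\ge4\ell$.
\end{lemma}
\begin{proof}
Let $\psi(s):=2^{-1/2}\cos(\pi s/4)$ on $[-2,2]$ and $\psi:=0$ elsewhere. Then $\|\psi\|_{L^2}=1$ and $\|\psi'\|_{L^2}\le1$. The function $\varphi(t):=\int\psi(s)\psi(s+t)\,ds$ is positive definite, takes values in $[0,1]$ and vanishes for $|t|\ge4$. Moreover, $1-\varphi(t)=\frac12\|\psi-\psi(\cdot+t)\|_{L^2}^2\le t^2/2$. Define
\[
\kappa(c,c'):=\exp\Big(-\frac{\|c-c'\|^2}{2\ell^2}\Big)\prod_{s=1}^d\varphi\Big(\frac{c_s-c'_s}{\ell}\Big).
\]
A product of positive semidefinite kernels is positive semidefinite. The lower estimate follows from $1-\prod\lambda_s\le\sum(1-\lambda_s)$ for $\lambda_s\in[0,1]$.
\end{proof}

By this lemma, there are unit vectors $b_i\in\RR^{|I|}$, $i\in I$, with
\[
\ip{b_{(j,c)}}{b_{(j,c')}}=\kappa(c,c'),\qquad\ip{b_{(j,c)}}{b_{(j',c')}}=0\quad\text{for }j\ne j' .
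\]
Given $V\in\RR^{n_0\times|I|}$, put $A_i:=Vb_i$ and $Z_c:=\Delta\sum_{j=1}^JA_{(j,c)}$. We call $V$ \emph{admissible} if
\[
|\ip{A_i}{A_{i'}}-\ip{b_i}{b_{i'}}|\le\eta/J\quad\text{for all }i,i'\in I .
\]
Expanding the sums shows that an admissible $V$ satisfies, for all $c,c',j$ and $S\subseteq\{1,\dots,J\}$,
\begin{gather}
|\ip{Z_c}{Z_{c'}}-\kappa(c,c')|\le\eta,\qquad|\ip{A_{(j,c')}}{Z_c}-\Delta\kappa(c,c')|\le\eta\Delta,\label{gram}\\
\Big\|\Delta\sum_{j\in S}A_{(j,c)}\Big\|^2\le(1+\eta)\frac{|S|}J.\label{partial}
\end{gather}
Given offsets $\omega\in[0,\eta\Delta]^I$, define the affine functions
\[
h_i(y,z):=\ip cy-\tfrac12\|c\|^2-\ip{A_i}z+\omega_i,\qquad i=(j,c)\in I .
\]
Let $\chi$ be an even $C^\infty$ probability density on $\RR^{d+n_0}$ supported in $\BB(0,\mu)$, where $\mu:=\eta\Delta/(480\,T|I|^{T+1})$. The only nonlinear objective is the convex $C^\infty$ function
\[
g:=\Big(\max_{i\in I}h_i\Big)*\chi .
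\]
For admissible $V$, the functions $h_i$ and $g$ are $\sqrt6$--Lipschitz. Together with Jensen's inequality, this gives
\begin{equation}\label{sandwich}
\max_ih_i\le g\le\max_ih_i+\eta\Delta .
\end{equation}
For $a\in Y$ and $c\in\Gamma$, put
\[
f_a(x):=g(x)-\ip ay,\qquad\zeta_c(x):=\Delta^{-1}\big(\ip cy-\tfrac12\|c\|^2-g(x)\big).
\]
The next lemma says that, to minimize the weighted sum $f_a$, one has to find a vector $Z_c$ with $c$ close to $a$.

\begin{lemma}\label{objective}
Let $V$ be admissible and $x=(y,z)\in C$. Then:
\begin{enumerate}
\item $\zeta_c(x)\le\ip{Z_c}z\le1+\eta$ for all $c\in\Gamma$.
\item If $\ip{Z_c}z>0.9$ and $\ip{Z_{c'}}z>0.9$, then $\|c-c'\|<\ell$.
\item If $a\in Y$ and $f_a(x)\le\min_Cf_a+2\eta\Delta$, then some $c\in\Gamma$ has $\|a-c\|\le\ell/4$ and $\zeta_c(x)\ge0.95$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf (i):} By \eqref{sandwich}, $g(x)\ge J^{-1}\sum_jh_{(j,c)}(x)\ge\ip cy-\frac12\|c\|^2-\Delta\ip{Z_c}z$. Also $\|Z_c\|^2\le1+\eta$ by \eqref{gram}.

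\noindent{\bf (ii):} By \eqref{gram}, $1.8^2<\|Z_c+Z_{c'}\|^2\le2+2\kappa(c,c')+4\eta$. So $\kappa(c,c')>0.61>e^{-1/2}$, and Lemma~\ref{kernel} applies.

\noindent{\bf (iii):} We first bound $\min_Cf_a$. Take $\bar c\in\Gamma$ within $\ell/20$ of $a$, and let $\bar x:=(\bar c,\bar z)\in C$ with $\bar z:=Z_{\bar c}/(1+\eta)$. For every $i=(j,c)$, \eqref{gram} and Lemma~\ref{kernel} give
\[
\ip{A_i}{\bar z}\ge\Delta\big(\kappa(c,\bar c)-2\eta\big)\ge\Delta-2\eta\Delta-\tfrac12\|c-\bar c\|^2 .
\]
Therefore
\[
h_i(\bar x)=\tfrac12\|\bar c\|^2-\tfrac12\|c-\bar c\|^2-\ip{A_i}{\bar z}+\omega_i\le\tfrac12\|\bar c\|^2-\Delta+3\eta\Delta .
\]
By \eqref{sandwich}, it follows that
\begin{equation}\label{minf}
\min_Cf_a+\tfrac12\|a\|^2\le\tfrac12\|\bar c-a\|^2-\Delta+4\eta\Delta\le-\Delta+\tfrac92\eta\Delta .
\end{equation}
Now take $c\in\Gamma$ within $\ell/20$ of $y$. The definition of $\zeta_c$ gives the identity
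\[
f_a(x)+\tfrac12\|a\|^2=\tfrac12\|y-a\|^2-\tfrac12\|y-c\|^2-\Delta\zeta_c(x).
\]
Combining it with \eqref{minf} and the hypothesis, we get $\frac12\|y-a\|^2+\Delta(1-\zeta_c(x))\le7\eta\Delta$. Hence $\zeta_c(x)\ge1-7\eta\ge0.95$. By (i), we also get $\|y-a\|^2\le16\eta\Delta=(\ell/5)^2$, so $\|a-c\|\le\ell/4$.
\end{proof}

Next we construct the order. It depends on hidden bits $\sigma\in\{0,1\}^N$, which do not enter $g$. Let $Q_{-1}:=Y$ and $Q_0:=[-d^{-1/2},d^{-1/2}]^d\subseteq\BB(0,1)$. For $t=1,\dots,N$, divide $Q_{t-1}$ into thirds along the coordinate congruent to $t$ modulo $d$. Let $Q_t$ be the first closed third if $\sigma_t=0$, and the last one if $\sigma_t=1$. Then $Q_N$ is a cube of side $2\rho$. Two different choices of $(\sigma_1,\dots,\sigma_t)$ give boxes $Q_t$ at $\|\cdot\|_\infty$--distance at least $2\rho\ge12\ell$.

Extend the family to real indices by $Q_{t-1+\lambda}:=(1-\lambda)Q_{t-1}+\lambda Q_t$ for $\lambda\in[0,1]$ and $t=0,\dots,N$. The compact convex sets $Q_\tau$, $\tau\in[-1,N]$, decrease continuously. For $t=0,\dots,N$ put
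\[
L_t:=\{c\in\Gamma:\dist(c,Q_t)<2\ell\}.
\]
For $c\in\Gamma\setminus L_N$, let $\tau(c)$ be the least $\tau$ with $\dist(c,Q_\tau)=2\ell$, and define the unit vector
\[
\nu_c:=\big(P_{Q_{\tau(c)}}(c)-c\big)/(2\ell).
\]

\begin{lemma}\label{normals}
Let $c,c'\in\Gamma\setminus L_N$. Then:
\begin{enumerate}
\item $\ip{\nu_c}{a-c}\ge2\ell$ for all $a\in Q_{\tau(c)}$, and in particular for all $a\in Q_N$.
\item $\ip{\nu_c}{\nu_{c'}}\ge1-\|c-c'\|/(2\ell)$.
\item If $c\notin L_t$, then $\nu_c$ is determined by $\sigma_1,\dots,\sigma_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) is the variational inequality of the projection. For (ii), we may assume that $\tau(c')\ge\tau(c)$. Then $c'+2\ell\nu_{c'}\in Q_{\tau(c)}$, and we apply (i) to this point. Item (iii) holds because $\tau(c)\le t$.
\end{proof}

The weights accepted at $x=(y,z)\in C$ form the compact convex set
\begin{equation}\label{B}
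B(x):=\Big\{a\in Y:\ \ip{\nu_c}{a-c}\ge2\ell-100\big(0.95-\ip{Z_c}z\big)_+\ \text{ for all }c\in\Gamma\setminus L_N\Big\}.
\end{equation}

\begin{lemma}\label{weights}
Let $V$ be admissible and $x=(y,z)\in C$. Then:
\begin{enumerate}
\item $Q_N\subseteq B(x)$. If $\ip{Z_c}z\le0.9$, the inequality of index $c$ in \eqref{B} holds on all of $Y$.
\item $\dH(B(x),B(x'))\le1000\|x-x'\|$ for all $x'\in C$.
\item If $\ip{Z_c}z\le0.9$ for all $c\in L_N$, then there is $x'\in C$ with $f_a(x)-f_a(x')>2\eta\Delta$ for all $a\in B(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf (i):} The inclusion follows from Lemma~\ref{normals}(i). If $\ip{Z_c}z\le0.9$, the right-hand side in \eqref{B} is at most $2\ell-5\le-4$, while $\|a-c\|\le4$.

\noindent{\bf (ii):} By symmetry, it is enough to bound $\dist(a,B(x))$ for $a\in B(x')$. Let $S$ be the set of $c\in\Gamma\setminus L_N$ with $\ip{Z_c}z>0.9$. By (i), only these indices matter for $B(x)$, and $B(x)=Y$ if $S$ is empty. Otherwise fix $c'\in S$ and $\bar a\in Q_N$, and let $a^*:=\bar a+\nu_{c'}\in Y$. Lemmas~\ref{objective}(ii) and \ref{normals} give
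\[
\ip{\nu_c}{a^*-c}\ge2\ell+\tfrac12\quad\text{for all }c\in S .
\]
The point $a$ violates each inequality of $B(x)$ by at most $v:=101\|x-x'\|$. Hence $(a+2va^*)/(1+2v)\in B(x)$, and this point is within $8v$ of $a$.

\noindent{\bf (iii):} Suppose that $f_a(x)\le\min_Cf_a+2\eta\Delta$ for some $a\in B(x)$. By Lemma~\ref{objective}, some $c$ has $\|a-c\|\le\ell/4$ and $\ip{Z_c}z\ge\zeta_c(x)\ge0.95$. Then $c\notin L_N$, and \eqref{B} gives $\ip{\nu_c}{a-c}\ge2\ell$, a contradiction. By compactness,
\[
\min_{a\in B(x)}\max_{x'\in C}\big(f_a(x)-f_a(x')\big)>2\eta\Delta .
\]
The function in parentheses is continuous, affine in $a$ and concave in $x'$. The minimax theorem yields the claim.
\end{proof}

For $m\ge d+1$, write $\RR^m=\RR\times\RR^d\times\RR^{m-d-1}$ and define
\begin{equation}\label{instance}
\begin{gathered}
F(x):=(g(x),-y,0),\qquad W(x):=\{1\}\times B(x)\times\BB(0,1),\\
K(x):=\{u\in\RR^m:\ip wu\ge0\text{ for all }w\in W(x)\}.
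\end{gathered}
\end{equation}

\begin{proposition}\label{valid}
Let $V$ be admissible. Then the data \eqref{instance} have the following properties.
\begin{enumerate}
\item ${\rm diam}(C)\le5$ and $\|J_F\|\le3$, and $J_F(x)$ is a subgradient at each $x\in C$.
\item Each $K(x)$ contains $\{u:u_1\ge3\|(u_2,\dots,u_m)\|\}$, and Definition~\ref{class}(b) holds with $\theta=\rho/5$.
\item $\dH(G(x),G(x'))\le1000\|x-x'\|$ on $C$.
\item If $x=(y,z)\in C$ and $\ip{Z_c}z\le0.9$ for all $c\in L_N$, then $r(x)>\Delta/300$.
\end{enumerate}
\end{proposition}
\begin{proof}
Every $w\in W(x)$ has $w_1=1$ and $1\le\|w\|\le3$. This gives the first claim of (ii). Since $g$ is convex, $F(x')-F(x)-J_F(x)(x'-x)$ is a nonnegative multiple of $(1,0,0)\in K(x)$. Also $\|J_F\|^2\le6+1$. This proves (i).

Let $\mathcal K$ be the dual cone of $\{1\}\times Q_N\times\BB(0,1)$. It contains each $K(x)$ by Lemma~\ref{weights}(i). Let $\bar a$ be the center of $Q_N$. For $u=(u_1,u',u'')\in\mathcal K$, we have
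\[
\phi:=u_1+\ip{\bar a}{u'}\ge\rho\|u'\|+\|u''\|\ge\rho\|(u',u'')\| .
\]
Thus $\|u\|\le\phi+2\|(u',u'')\|\le3\phi/\rho$. The unit vector $\bar w$ along $(1,\bar a,0)$ therefore satisfies $\ip{\bar w}u\ge\phi/\sqrt2\ge\rho\|u\|/5$. In particular $\mathcal K$ and all the $K(x)$ are pointed, and (ii) holds.

Finally, $G(x)=\{w/\|w\|:w\in W(x)\}$, and normalization is nonexpansive on $\{\|w\|\ge1\}$. So (iii) follows from Lemma~\ref{weights}(ii). If $w\in W(x)$ has middle block $a$, then $\ip w{F(\cdot)}=f_a$. So (iv) follows from Lemma~\ref{weights}(iii), because $2\eta\Delta/3=\Delta/300$.
\end{proof}

\section{Complexity Analysis}

We now draw the problem at random. The matrix $V$ has independent $\mathcal N(0,1/n_0)$ entries, $\omega$ is uniform on $[0,\eta\Delta]^I$, $\sigma$ is uniform on $\{0,1\}^N$, and the three are independent. Fix a deterministic method with $T-1$ calls, and regard its output as a $T$th query. We run it against a simulated oracle, which is easier to analyze. Afterwards we show that the simulated answers are usually the true ones.

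Let $\hat L_t$ be the set of $c\in\Gamma$ at $\|\cdot\|_\infty$--distance less than $6\ell$ from $Q_t$. By Lemma~\ref{kernel},
\begin{equation}\label{orth}
\kappa(c,c')=0\quad\text{if }c\in L_t\text{ and }c'\notin\hat L_t .
\end{equation}
The simulation keeps a set $E_k\subseteq I$ of exposed indices and the number $t_k$ of bits read so far.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
\noindent{\bf Simulated Oracle.}

\medskip
\noindent{\bf Initialization:} Put $E_0:=\varnothing$ and $t_0:=0$.

\medskip
\noindent{\bf Step $k=1,\dots,T$:} Receive the query $x^k=(y^k,z^k)$.
\begin{enumerate}[label={\rm\arabic*.}]
\item Let $i^k=(j^k,c^k)$ be the first index, in a fixed ordering of $I$, that maximizes $h_i(x^k)$. Put $E_k:=E_{k-1}\cup\{i^k\}$ and $g_k:=(\max_{i\in E_k}h_i)*\chi$.
\item Define $B_k$ by \eqref{B} at $x^k$, keeping only the indices $c\notin L_{t_{k-1}}$. Return the value, the Jacobian and the cone given by \eqref{instance}, with $g_k$ and $B_k$ in place of $g$ and $B(x^k)$.
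\item Starting from $t=t_{k-1}$, increase $t$ by one as long as $t<N$ and more than $J/2$ pairs $(j,c)\in E_k$ have $c\in\hat L_t$. Call the final value $t_k$.
\end{enumerate}
\end{minipage}}\end{center}

The next three lemmas refer to this simulation. The first shows that an exposed index helps, on average, with at most two bits.

\begin{lemma}\label{bits}
$\PP(t_T=N)\le1/4$.
\end{lemma}
\begin{proof}
Let $X_k$ be the number of $t\in\{t_{k-1},\dots,N\}$ with $c^k\in\hat L_t$. Suppose that the counter passes from $t$ to $t+1$ at step $k'$. Then more than $J/2$ steps $k\le k'$ have $c^k\in\hat L_t$, and each of them has $t_{k-1}\le t$. Hence $t_T=N$ implies $\sum_kX_k>NJ/2$.

Condition on $V$ and $\omega$. By Lemma~\ref{normals}(iii), the simulation first uses $\sigma_{t+1}$ when the counter passes from $t$ to $t+1$. So $c^k$ and $t_{k-1}$ are determined by the bits read before step $k$, and given these bits the others are independent and uniform. The $2^s$ possible boxes $Q_{t_{k-1}+s}$ are at mutual $\|\cdot\|_\infty$--distance at least $12\ell$. Thus $c^k\in\hat L_{t_{k-1}+s}$ has conditional probability at most $2^{-s}$, and $\mathbb E X_k\le2$. Markov's inequality gives $\PP(t_T=N)\le4T/(NJ)\le1/4$.
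\end{proof}

The second lemma shows that the method cannot guess unexposed directions. Let $H_k:={\rm span}\{b_i:i\in E_k\}$.

\begin{lemma}\label{hidden}
If $\Lambda$ is large enough, then with probability at least $9/10$ the matrix $V$ is admissible and
\begin{equation}\label{small}
|\ip{A_i}{z^k}|\le\Delta/10\quad\text{for all }k\le T\text{ and all }i\in I\text{ with }b_i\perp H_{k-1}.
\end{equation}
\end{lemma}
\begin{proof}
By Fact~\ref{gauss}(i), $V$ fails to be admissible with probability at most $4|I|^2\exp(-n_0\eta^2/(8J^2))$.

Now condition on $\sigma$ and $\omega$. As $n_0\ge T$, we can choose orthonormal vectors $q^1,\dots,q^T$ such that $q^k$ is a measurable function of $z^1,\dots,z^k$ and $z^k\in{\rm span}\{q^1,\dots,q^k\}$. Observe $V$ in the order
\[
V^{\top}q^1,\quad Vb_{i^1},\quad V^{\top}q^2,\quad Vb_{i^2},\quad\dots
\]
The vector $V^{\top}z^k$ determines all the products $\ip{A_i}{z^k}$ and $\ip{Z_c}{z^k}$. Therefore the observations up to $V^{\top}q^k$ determine $i^k$. The observations up to $Vb_{i^k}$ determine the $k$th answer, and hence $q^{k+1}$. So Fact~\ref{gauss}(ii) applies.

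The matrix $q^k(P_{H_{k-1}^\perp}b_i)^{\top}$ has Frobenius norm at most one. It is orthogonal to all the functionals observed before step $k$. Thus
\[
\xi_{k,i}:=\ip{q^k}{VP_{H_{k-1}^\perp}b_i}
\]
is conditionally a centered Gaussian of variance at most $1/n_0$. Except with probability $2T|I|\exp(-n_0/(200\,TJ))$, all these variables satisfy $|\xi_{k,i}|\le\Delta/(10\sqrt T)$. If $b_i\perp H_{k-1}$, then $b_i\perp H_{s-1}$ for all $s\le k$, and so
\[
\ip{A_i}{z^k}=\sum_{s\le k}\ip{z^k}{q^s}\,\xi_{s,i}.
\]
The Cauchy--Schwarz inequality now gives \eqref{small}.

By \eqref{param} we have $Nd\le J$. Hence $J^2\log|I|$ and $TJ\log(T|I|)$ are both $O(J^3\log J)$. For large $\Lambda$, each of the two failure probabilities is at most $1/20$.
\end{proof}

The third lemma shows that smoothing exposes no further index.

\begin{lemma}\label{ties}
With probability at least $19/20$, we have $h_i(x^k)<h_{i^k}(x^k)-12\mu$ for all $k\le T$ and all $i\notin E_k$.
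\end{lemma}
\begin{proof}
Condition on $V$ and $\sigma$. Fix $k$, indices $e^1,\dots,e^k\in I$, and an index $i$ different from all of them. Run the simulation with $i^s$ forced to equal $e^s$ for $s<k$. Its $k$th query $\tilde x$ does not depend on $\omega_i$. Hence $|h_i(\tilde x)-h_{e^k}(\tilde x)|\le12\mu$ has probability at most $24\mu/(\eta\Delta)$. If the unforced simulation selects $e^1,\dots,e^k$, then $x^k=\tilde x$. There are at most $T|I|^{T+1}$ choices of $k,e^1,\dots,e^k,i$, and the union bound gives the result by the definition of $\mu$.
\end{proof}

\begin{proposition}\label{core}
With probability at least $3/5$, the matrix $V$ is admissible and the method, run with the true oracle of \eqref{instance}, outputs a point $x$ with $r(x)>\Delta/300$.
\end{proposition}
\begin{proof}
With probability at least $1-\frac14-\frac1{10}-\frac1{20}=\frac35$, we have $t_T<N$ and the events of Lemmas~\ref{hidden} and \ref{ties} hold. Assume this, fix $k\le T$, and put $t:=t_{k-1}$.

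Let $S$ be the set of $j$ such that $(j,c')\in E_{k-1}$ for some $c'\in\hat L_t$. Since $t<N$, rule 3 of the simulation gives $|S|\le J/2$. Let $c\in L_t$. For $j\notin S$, \eqref{orth} shows that $b_{(j,c)}\perp H_{k-1}$. By \eqref{partial} and \eqref{small},
\begin{equation}\label{unsolved}
\ip{Z_c}{z^k}\le\Big\|\Delta\sum_{j\in S}A_{(j,c)}\Big\|+\Delta\sum_{j\notin S}|\ip{A_{(j,c)}}{z^k}|\le\sqrt{\frac{1+\eta}2}+\frac1{10}<0.9 .
\end{equation}
By Lemma~\ref{weights}(i), the inequalities omitted from $B_k$ are redundant. So $B_k=B(x^k)$.

The functions $h_i$ are $3$--Lipschitz. By Lemma~\ref{ties}, their maxima over $I$ and over $E_k$ agree on $\BB(x^k,2\mu)$. So $g_k=g$ on $\BB(x^k,\mu)$.

Thus every simulated answer is the true one, and the two runs coincide. Since $L_N\subseteq L_t$, inequality \eqref{unsolved} for $k=T$ and Proposition~\ref{valid}(iv) give $r(x^T)>\Delta/300$.
\end{proof}

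We can now prove the lower bound.

\begin{theorem}\label{lower}
There is an absolute constant $\eps_0>0$ with the following property. Let $m\ge2$, $0<\eps\le\eps_0$, $0\le\theta\le\eps_0$ and $\delta:=\max\{\eps,\theta^2\}$. Then there are a set $C\subset\RR^n$, with $n=O(\eps^{-6}\log(1/\eps))$, and an integer
\[
T=\Omega\Big(\frac1{\eps^{2}}\min\Big\{m\log\Big(2+\frac1{m\delta}\Big),\frac1\delta\Big\}\Big)
\]
such that every randomized method with fewer than $T$ calls fails, with probability at least $3/5$, to return an $\eps$--weakly efficient point of some problem in $\mathcal P(m,\theta)$ with feasible set $C$. This problem can be chosen so that:
\begin{enumerate}[label={\rm\bf(\alph*)}]
\item The first component of $F$ is convex and $C^\infty$, and the others are linear.
\item $\dH(G(x),G(x'))\le5000\|x-x'\|$ for all $x,x'\in C$.
\item Every $K(x)$ contains the cone $\{u:u_1\ge3\|(u_2,\dots,u_m)\|\}$.
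\end{enumerate}
\end{theorem}
\begin{proof}
With the convention $1/0=\infty$, put
\[
J:=\big\lfloor(9000\,\eps)^{-2}\big\rfloor,\quad R:=\min\Big\{\frac{\sqrt J}{72},\frac1{25\theta^2}\Big\},\quad d:=\min\{m-1,\lfloor R/9\rfloor\},\quad p:=\lfloor\log_9(R/d)\rfloor .
\]
For small $\eps_0$ we have $R=\Theta(1/\delta)$ and $d,p\ge1$. As $9^pd\le R$, condition \eqref{param} holds and $\rho/5\ge\theta$.

If $d=\lfloor R/9\rfloor$, then $N\ge d=\Omega(1/\delta)$. Otherwise $d=m-1\ge m/2$ and $9^{p+1}>R/d=\Omega(1/(m\delta))$. Since $p\ge1$, this gives $p=\Omega(\log(2+1/(m\delta)))$. In both cases $T=\lfloor NJ/16\rfloor$ satisfies the stated bound, and $n=d+n_0$ has the stated size.

Replace $C$, $F$ and $K$ by $C/5$, $F(5\,\cdot)/15$ and $K(5\,\cdot)$. For admissible $V$, Proposition~\ref{valid} shows that the scaled problem lies in $\mathcal P(m,\theta)$ and satisfies (a)--(c). The scaling divides $r$ by $15$, and $\Delta/4500\ge2\eps$. Apply Proposition~\ref{core} to each value of the seed. By Fubini's theorem, there is a triple $(V,\omega,\sigma)$, with $V$ admissible, on which the method fails with probability at least $3/5$.
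\end{proof}

\begin{corollary}\label{sharp}
Under the hypotheses of Theorem~\ref{lower}, the bounds \eqref{main} hold for $\mathcal T=\mathcal T(m,\theta,\eps)$. In particular:
\begin{enumerate}
\item If $m\ge1/\delta$, then $\mathcal T=\Theta\big(\eps^{-2}\min\{\eps^{-1},\theta^{-2}\}\big)$. Thus {\bf PS Method} has optimal order on $\mathcal P(m,0)$ for $m\ge1/\eps$.
\item If $2\le m\le\delta^{-\alpha}$ with $\alpha<1$, then $\mathcal T=\Theta\big(m\eps^{-2}\log(1/\delta)\big)$, with constants depending only on $\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{PS}, Proposition~\ref{cuts} and Theorem~\ref{lower}. In case (ii), note that $1/(m\delta)\ge\delta^{\alpha-1}$.
\end{proof}

\begin{remark}
The problems of Theorem~\ref{lower} satisfy hypotheses (a)--(d) of Theorem~4.3 in \cite{BB}: there is a common pointed cone, $G$ is closed and Lipschitz, and $J_F$ is locally Lipschitz. They also satisfy the hypotheses on the data in Theorem~4.11 there: $F$ is $K$--convex, the intersection of the cones has nonempty interior, and the completeness assumption holds because $C$ is compact. So under all these hypotheses no method has a guarantee of order better than $\eps^{-3}$ in terms of $\sup\|J_F\|$, ${\rm diam}(C)$ and the Lipschitz constant of $G$ alone. Since $F$ is smooth, the bound does not rest on an unfavorable choice of subgradients.
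\end{remark}

\section{Another Variable Order}

Section~5 of \cite{BB} considers orders of the form $K(x)=\hat K(F(x))$, with $\hat K$ defined on $F(C)$. Let $\hat G(u)$ be the set of unit vectors of the dual cone of $\hat K(u)$. The oracle is unchanged: a call at $x$ returns $F(x)$, $U(x)$ and $\hat K(F(x))$. These problems form a subclass of those above, so the upper bounds of Section~3 apply. The lower bound also carries over, at the price of either a larger Lipschitz constant or more objectives.

\begin{theorem}\label{image}
Theorem~\ref{lower} holds for orders of the form $\hat K\circ F$, with {\rm(b)} replaced by
\[
\dH(\hat G(u),\hat G(u'))\le\hat\Lambda\|u-u'\|\quad\text{for all }u,u'\in F(C),
\]
in each of the following cases:
\begin{enumerate}
\item $m$, $\theta$ and $\eps$ are as in that theorem, and $\hat\Lambda=O(1/\eps)$.
\item In addition $\theta=0$ and $m$ exceeds a large absolute multiple of $\eps^{-6}\log(1/\eps)$, and $\hat\Lambda=O(1)$.
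\end{enumerate}
\end{theorem}
\begin{proof}
{\bf (i):} In \eqref{B}, replace $\ip{Z_c}z$ by $\zeta_c(x)$. This is a $(3/\Delta)$--Lipschitz function of $F(x)$, so the order has the required form. By Lemma~\ref{objective}(i), $\ip{Z_c}z\le0.9$ implies $\zeta_c(x)\le0.9$. Hence Lemma~\ref{weights}(i) remains true. The proof of Lemma~\ref{weights}(ii) applies with $v:=300\|F(x)-F(x')\|/\Delta$, which gives $\hat\Lambda=O(1/\eps)$. The proof of Lemma~\ref{weights}(iii) already provides $\zeta_c(x)\ge0.95$, so it is unchanged.

In the simulation, compute $\zeta_c(x^k)$ from $g_k(x^k)$. The $k$th answer then depends only on the query, the exposed functions $h_i$ and the bits already read. So Lemmas~\ref{bits}--\ref{ties} hold with the same proofs. In Proposition~\ref{core}, we first obtain $g_k(x^k)=g(x^k)$, and then $B_k=B(x^k)$ from \eqref{unsolved}. The rest of the argument is unchanged.

\noindent{\bf (ii):} Here $m\ge1+d+n_0$. Keep \eqref{B}, and replace the first line of \eqref{instance} by
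\[
F(x):=(g(x),-y,(z,0)),\qquad W(x):=\{1\}\times B(x)\times\BB(0,\eta\Delta/2).
\]
Then $\|F(x)-F(x')\|\ge\|x-x'\|$. So $K(x)$ is a function of $F(x)$, and Lemma~\ref{weights}(ii) gives $\hat\Lambda=O(1)$. We still have $\|J_F\|\le3$. The dual cone of $\{1\}\times Q_N\times\BB(0,\eta\Delta/2)$ contains every $K(x)$, and it is pointed because this set spans $\RR^m$.

The new components of $F$ tell the method nothing. They change $\ip w{F(x)-F(x')}$ by at most $\eta\Delta$. Thus Propositions~\ref{valid}(iv) and \ref{core} hold with $\Delta/600$ in place of $\Delta/300$. After scaling, this becomes $\Delta/9000\ge\eps$, which suffices.
\end{proof}

\section{Final Remarks}

The projected subgradient method extends to nonsmooth $K$--convex problems with a common pointed cone, and this requires no continuity of the order. The scalar rate does not extend, even for Lipschitz orders. With enough objectives, the loss is a factor of order $\min\{\eps^{-1},\theta^{-2}\}$. So the full exponent three arises only when the common cone is allowed to be close to a halfspace, with $\theta=O(\sqrt\eps)$.

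Some questions remain open. The bounds \eqref{main} match in the two ranges of Corollary~\ref{sharp}. Between these ranges they may differ by a factor $O(\log(1/\delta))$. We have not optimized the constants or the number of variables, which are both large. For image-dependent orders, we do not know whether the exponent three persists with $O(1/\eps)$ objectives and a bounded Lipschitz constant at the same time. Finally, our bounds count oracle calls and not arithmetic operations, and the lower bound does not cover classes with a prescribed Lipschitz constant of $J_F$.

\begin{thebibliography}{99}

\bibitem{BJKM} A. Basu, H. Jiang, P. Kerger, M. Molinaro. Information complexity of mixed-integer convex optimization. In \emph{Integer Programming and Combinatorial Optimization (IPCO 2023)}, Springer, 2023.

\bibitem{B13} J.Y. Bello Cruz. A subgradient method for vector optimization problems. \emph{SIAM J. Optim.} 23 (2013), 2169--2182.

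\bibitem{BB14} J.Y. Bello Cruz, G. Bouza Allende. A steepest descent-like method for variable order vector optimization problems. \emph{J. Optim. Theory Appl.} 162 (2014), 371--391.

\bibitem{BB} J.Y. Bello-Cruz, G. Bouza Allende. An inexact strategy for the projected gradient algorithm in vector optimization problems on variable ordered spaces. arXiv:1701.01710, version of August 2019.

\bibitem{BBL} J.Y. Bello Cruz, G. Bouza Allende, L.R. Lucambio P\'erez. Subgradient algorithms for solving variable inequalities. arXiv:1403.5784, 2014.

\bibitem{BBP} G.C. Bento, G. Bouza Allende, Y.R.L. Pereira. A Newton-like method for variable order vector optimization problems. \emph{J. Optim. Theory Appl.} 177 (2018), 201--221.

\bibitem{Eich} G. Eichfelder. \emph{Variable Ordering Structures in Vector Optimization}. Springer, Berlin, 2014.

\bibitem{GGK} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819, 2021.

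\bibitem{Gr} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10 (1960), 1257--1261.

\bibitem{Ki} K.C. Kiwiel. A descent method for nonsmooth convex multiobjective minimization. \emph{Large Scale Systems} 8 (1985), 119--129.

\bibitem{NY} A.S. Nemirovski, D.B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{No} A.B.J. Novikoff. On convergence proofs on perceptrons. In \emph{Proc. Symposium on the Mathematical Theory of Automata}, 1962, 615--622.

\bibitem{Sam} P.R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

\bibitem{TFY} H. Tanabe, E.H. Fukuda, N. Yamashita. New merit functions for multiobjective optimization and their properties. \emph{Optimization} 73 (2024).

\bibitem{Wa} M.J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

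\bibitem{WS} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

\end{thebibliography}

\end{document}
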